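# A CONDITION NUMBER THRESHOLD FOR GLOBAL CONVERGENCE OF THE HÜPER–HELMKE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For real symmetric $n\times n$ matrices $A$ and $B$ with $B>0$, the algorithm of Hüper and Helmke alternates between a smallest singular vector of $A-\lambda B$ and a Rayleigh quotient shift. They proved that it is quadratically fast if it converges, and left global convergence open. We show that, with exact singular vectors, it converges from almost every start, and ultimately quadratically, whenever the condition number of $B$ is at most $3+2\sqrt2$. For every $n\ge4$ this constant is best possible: each larger condition number admits pairs on which the algorithm approaches a two-cycle, with probability $1-O(e^{-cn})$ from a uniformly random start. We extend the threshold to inexact steps satisfying a descent and an angle condition. A safeguarded variant converges from every start for every $B>0$.

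## 1. INTRODUCTION

Hüper and Helmke [1] compute a solution of $Ax=\lambda Bx$ by minimizing $\|(A-\lambda B)x\|^2$ over unit vectors $x$, replacing $\lambda$ by the Rayleigh quotient of the minimizer, and repeating. Their main result [1, Theorem 4.1] assumes that the iterates converge to an eigenpair and concludes that the rate is quadratic. They report numerical evidence for global convergence, but no proof.

The closest related results known to us are local or concern extreme eigenvalues. O'Leary and Stewart [2] prove quadratic convergence of a singular vector iteration for the standard eigenvalue problem. Eisenmann [3] studies a semismooth Newton method which, in the one-parameter case, selects an eigenvalue of $A-\lambda B$ by its index instead of its modulus. He obtains local quadratic convergence without a simplicity assumption, and global convergence for extreme indices; see also [4]. The classical Rayleigh quotient iteration has a global theory due to Parlett and Kahan, cf. [5]. We borrow from it the idea of following a monotone residual. For the present algorithm, however, monotonicity depends on $B$.

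This paper answers the question left open in [1]. Let $\kappa$ be the spectral condition number of $B$.

- If $\kappa\le3+2\sqrt2$ or $n=2$, the algorithm with exact minimization converges from almost every start. If $\kappa<3+2\sqrt2$ and ties are broken by choosing an eigenvector of $A-\lambda B$, it converges from every start, with a linear rate bound that depends only on $\kappa$. Interior and multiple eigenvalues are included, and the final rate is quadratic (Theorem 4.1).
- Global convergence is false in general. Attracting cycles that survive perturbation of the data exist for every $\kappa>3+2\sqrt2$ when $n\ge4$, and for some $B$ when $n=3$ (Theorem 4.2).
- There is a corresponding threshold for inexact minimization (Theorem 4.3). An acceptance test removes the restriction on $\kappa$ altogether (Theorem 4.4).

## 2. THE COST FUNCTION AND ITS PARTIAL MINIMA

Throughout, $A=A'$ and $B=B'>0$ are real $n\times n$ matrices. We exclude the trivial case in which $A$ is a multiple of $B$. Let $\Lambda$ be the set of generalized eigenvalues, $\delta$ the least distance between two distinct points of $\Lambda$, and $d(\lambda)=\operatorname{dist}(\lambda,\Lambda)$. For $x\in S^{n-1}$ and $\lambda\in\mathbb R$ put

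$$M(\lambda)=A-\lambda B,\qquad f(x,\lambda)=\|M(\lambda)x\|^2,\qquad \sigma(\lambda)=\min_{x\in S^{n-1}}\|M(\lambda)x\|,$$

$$\rho(x)=\frac{x'Ax}{x'Bx},\qquad r(x)=\|M(\rho(x))x\|.$$

Let $m$ and $L$ be the smallest and largest eigenvalues of $B$, so that $\kappa=L/m$. Define $q\ge 0$ and $\theta\in[0,\pi/2)$ by

$$q=\tan\theta=\frac{\kappa-1}{2\sqrt\kappa}.$$

Then $1+q^2=(L+m)^2/(4Lm)$ and $\sin\theta=(\kappa-1)/(\kappa+1)$. Moreover,

$$q\le1\iff\kappa\le\kappa_*:=3+2\sqrt2 .$$

We call $\lambda\notin\Lambda$ a *tie* if both $\sigma(\lambda)$ and $-\sigma(\lambda)$ are eigenvalues of $M(\lambda)$, and we write $T$ for the set of ties. If $\lambda\notin T$, every minimizer of $f(\cdot,\lambda)$ is an eigenvector of $M(\lambda)$.

**Lemma 2.1**

(a) *We have $\sigma(\lambda)\le L\,d(\lambda)$. For $\ell\in\Lambda$, the nonzero eigenvalues of $M(\ell)$ have modulus at least $m\delta$.*

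(b) *The set $T$ consists of exactly one point between any two consecutive points of $\Lambda$. Each tie is a strict local maximum of $\sigma$.*

**Proof.** Let $\mu_1(\lambda)\le\dots\le\mu_n(\lambda)$ be the eigenvalues of $M(\lambda)$. By Weyl's inequalities,

$$mt\le\mu_j(\lambda)-\mu_j(\lambda+t)\le Lt\qquad(t\ge0).$$

So $\mu_j$ has exactly one zero $\ell_j$, these zeros make up $\Lambda$, and $m|\lambda-\ell_j|\le|\mu_j(\lambda)|\le L|\lambda-\ell_j|$. This gives (a).

Outside $[\ell_1,\ell_n]$ the matrix $M(\lambda)$ is definite, so there are no ties. On a nonempty interval $(\ell_j,\ell_{j+1})$ we have $\sigma=\min\{-\mu_j,\mu_{j+1}\}$. The first function increases strictly from $0$ and the second decreases strictly to $0$. This gives (b). $\square$

The next lemma consists of forms of the classical inequalities of Kantorovich and Temple.

**Lemma 2.2** *Let $x\in S^{n-1}$.*

(a) *The angle between $x$ and $Bx$ is at most $\theta$.*

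(b) *If $M(\lambda)x=\mu x+u$ with $u\perp x$, then*

$$\rho(x)=\lambda+\frac{\mu}{x'Bx},\qquad r(x)\le\|u\|+q|\mu|\le\frac{\|M(\lambda)x\|}{\cos\theta}.$$

(c) *We have $d(\rho(x))\le 2r(x)^2/(m^2\delta)$.*

**Proof.** Let $b=x'Bx$. The inequality

$$B^2\le(L+m)B-LmI\tag{1}$$

gives $\|Bx\|^2\le(L+m)b-Lm\le(1+q^2)b^2$. Hence $Bx=b(x+v)$ with $v\perp x$ and $\|v\|\le q$, which is (a).

The formula for $\rho(x)$ in (b) is immediate, and it implies $M(\rho(x))x=u-\mu v$. The triangle and Cauchy–Schwarz inequalities complete (b).

For (c), let $\tilde A=B^{-1/2}AB^{-1/2}$, $z=B^{1/2}x/\sqrt b$ and $\rho=\rho(x)=z'\tilde Az$. Choose consecutive points $\ell_-<\ell_+$ of $\Lambda$ with $\ell_-\le\rho\le\ell_+$. Since $(\tilde A-\ell_-I)(\tilde A-\ell_+I)\ge0$,

$$\frac\delta2\,d(\rho)\le(\rho-\ell_-)(\ell_+-\rho)\le\|(\tilde A-\rho I)z\|^2\le\frac{r(x)^2}{m^2}.\qquad\square$$

We now show that $\sigma$ is a Lyapunov function when $\kappa\le\kappa_*$, whichever minimizer is chosen.

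**Lemma 2.3** *Let $\kappa\le\kappa_*$ and $\lambda\notin\Lambda$. Let $x$ minimize $f(\cdot,\lambda)$ on $S^{n-1}$, and put $\lambda^+=\rho(x)$. Then $\sigma(\lambda^+)\le\sigma(\lambda)$, and equality implies $\lambda^+\in T$.*

**Proof.** Suppose first that $x$ is an eigenvector of $M(\lambda)$. By Lemma 2.2(b),

$$\sigma(\lambda^+)\le r(x)\le q\,\sigma(\lambda).\tag{2}$$

If $\sigma(\lambda^+)=\sigma(\lambda)$, then $x$ also minimizes $f(\cdot,\lambda^+)$. The vector $M(\lambda^+)x$ is then nonzero and orthogonal to $x$. Thus $x$ is not an eigenvector of $M(\lambda^+)$, and $\lambda^+\in T$.

Now suppose that $x$ is not an eigenvector of $M(\lambda)$. Then $\lambda\in T$, so there is nothing to prove if $t=\lambda^+-\lambda$ vanishes. Replacing $(A,\lambda)$ by $(-A,-\lambda)$ if necessary, assume $t>0$. Put

$$J=\frac{M(\lambda)}{\sigma(\lambda)},\qquad H=\frac{tB}{\sigma(\lambda)},\qquad p=\frac{t(L+m)}{\sigma(\lambda)}.$$

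We can write $x=\alpha y_1+\beta y_2$ with $\alpha\beta\ne0$, where $y_1,y_2$ are orthonormal, $Jy_1=y_1$ and $Jy_2=-y_2$. Let $h_{ij}=y_i'Hy_j$. Since $q\le1$, inequality (1) gives $H^2\le pH-(p^2/8)I$.

Assume that $\sigma(\lambda^+)\ge\sigma(\lambda)$, that is, $(J-H)^2\ge I$. Restricting this quadratic form inequality to the span of $y_1,y_2$ and using the bound on $H^2$, we obtain

$$\begin{pmatrix}(p-2)h_{11}-p^2/8&p\,h_{12}\\ p\,h_{12}&(p+2)h_{22}-p^2/8\end{pmatrix}\ge0 .$$

The first diagonal entry forces $p>2$. Because $p^2/8\ge p-2$, this entry is at most $(p-2)(h_{11}-1)$, so $h_{11}\ge1$. The determinant now gives

$$p^2h_{12}^2\le(p^2-4)(h_{11}-1)h_{22},$$

whence $h_{12}^2\le(h_{11}-1)h_{22}$. Since $x'M(\lambda^+)x=0$, it follows that

$$0=x'(H-J)x=\left[\alpha^2(h_{11}-1)+2\alpha\beta h_{12}+\beta^2h_{22}\right]+\beta^2\ge\beta^2>0 .$$

This contradiction shows that $\sigma(\lambda^+)<\sigma(\lambda)$. $\square$

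Ties cannot be ignored. For $A=\operatorname{diag}(1,-1)$ and $B=I$, the vector $x=(1,1)'/\sqrt2$ minimizes $f(\cdot,0)$ and has $\rho(x)=0\notin\Lambda$. In fact $(x,0)$ is a critical point of $f$ with value $1$, so the description of the critical points in [1, Theorem 2.1] needs an exception at ties. We do not use that theorem.

## 3. THE OPTIMIZATION PROCEDURES

We always put $\lambda_k=\rho(x_k)$ for $k\ge0$. The algorithm of [1, Section 3] is

$$x_{k+1}\in\arg\min_{x\in S^{n-1}}f(x,\lambda_k).\tag{3}$$

Any sequence satisfying (3) is called *exact*. It is called *regular* if, in addition, each $x_{k+1}$ is an eigenvector of $M(\lambda_k)$. Such a choice is always possible, and it is automatic unless $\lambda_k\in T$.

Where the smallest singular value of $M(\lambda)$ is simple, (3) defines a smooth map $N:\lambda_k\mapsto\lambda_{k+1}$, which also depends smoothly on $(A,B)$. Let $\nu(\lambda)$ be the eigenvalue of least modulus, $x$ its unit eigenvector, and $w=Bx-(x'Bx)x$. With dots denoting derivatives in $\lambda$, the usual perturbation formulas [6] read

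$$\dot\nu=-x'Bx,\qquad\ddot\nu=2w'(\nu I-M(\lambda))^{-1}w,$$

where the inverse is taken on $x^\perp$. Thus $N$ is Newton's map for $\nu$, cf. [3], and

$$N=\lambda-\frac{\nu}{\dot\nu},\qquad\dot N=\frac{2\nu\,w'(\nu I-M(\lambda))^{-1}w}{(x'Bx)^2}.\tag{4}$$

Theorem 4.1 of [1] also allows (3) to be replaced by one step of an inner method. We call an inner method, which produces $y\in S^{n-1}$ from $x\in S^{n-1}$, *fast* if there are $C,\varepsilon>0$ such that

$$\|M(\rho(x))y\|\le C\left(\sigma(\rho(x))+r(x)^2\right)\qquad\text{whenever }r(x)\le\varepsilon.\tag{5}$$

Exact minimization is fast. Near a simple eigenvalue, (5) also holds for one step of a method that converges quadratically to the minimizer $z$ of $f(\cdot,\lambda)$, uniformly in $\lambda$. Indeed, the second smallest singular value is bounded away from zero there. So $\|x-z\|=O(r(x))$ for a suitable sign of $z$, and $\|y-z\|=O(r(x)^2)$. Condition (5) itself requires neither smoothness nor simple eigenvalues.

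We say that a sequence *converges quadratically* if $\lambda_k\to\ell\in\Lambda$ and the distances $\eta_k=\operatorname{dist}(x_k,\ker M(\ell))$ satisfy

$$\eta_k\to0,\qquad\eta_{k+1}=O(\eta_k^2),\qquad|\lambda_k-\ell|=O(\eta_k^2).$$

The following version of the local theorem of [1] is the one we need.

**Lemma 3.1** *For a fast inner method there is $K>0$ such that $r(y)\le Kr(x)^2$ whenever $r(x)\le\varepsilon$. Every sequence generated by the method with $\inf_k r(x_k)=0$ converges quadratically. If such a sequence is exact, then also*

$$|\lambda_{k+1}-\ell|\le\frac{2q^2\kappa^2}{\delta}\,|\lambda_k-\ell|^2\qquad\text{for all large }k.$$

**Proof.** Lemmas 2.1(a) and 2.2(c) give $\sigma(\rho(x))\le2Lr(x)^2/(m^2\delta)$. By (5) and Lemma 2.2(b), there is $K>0$ with

$$r(y)\le Kr(x)^2,\qquad|\rho(y)-\rho(x)|\le Kr(x)^2\qquad\text{for }r(x)\le\varepsilon.$$

Once $r(x_k)\le\min\{\varepsilon,1/(2K)\}$, the residuals tend to zero quadratically and $(\lambda_k)$ is a Cauchy sequence. By Lemma 2.2(c), its limit $\ell$ lies in $\Lambda$ and $|\lambda_k-\ell|=O(r(x_k)^2)$. Furthermore,

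$$m\delta\,\eta_k\le\|M(\ell)x_k\|\le r(x_k)+L|\lambda_k-\ell|,\qquad r(x_k)\le\frac{\|M(\ell)\|}{\cos\theta}\,\eta_k .$$

So $\eta_k$ and $r(x_k)$ are eventually comparable, which proves quadratic convergence.

For an exact sequence and large $k$ we have $\lambda_k\notin T$. Hence $r(x_{k+1})\le q\sigma(\lambda_k)\le qL|\lambda_k-\ell|$, and Lemma 2.2(c) gives the last assertion. $\square$

## 4. CONVERGENCE PROPERTIES

We begin with the unmodified algorithm.

**Theorem 4.1** *Let $A$ and $B>0$ be real symmetric $n\times n$ matrices.*

(a) *If $\kappa<3+2\sqrt2$, every regular exact sequence converges quadratically, whatever $x_0$ is. Moreover $q<1$ and*

$$f(x_k,\lambda_k)\le q^{2k}f(x_0,\lambda_0)\qquad(k\ge0).$$

(b) *Let $\kappa\le3+2\sqrt2$ or $n=2$. Then every exact sequence either converges quadratically or has $\lambda_k\in T$ for all large $k$. There is a null set $Z\subset S^{n-1}$ such that every exact sequence with $x_0\notin Z$ converges quadratically.*

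**Proof.** In (a), Lemma 2.2(b) gives $r(x_{k+1})\le q\sigma(\lambda_k)\le q\,r(x_k)$, and Lemma 3.1 applies.

For (b), note that $r(x_{k+1})\le\sigma(\lambda_k)/\cos\theta$. So an exact sequence converges quadratically if $\inf_k\sigma(\lambda_k)=0$. Suppose instead that this infimum $\bar\sigma$ is positive. We show that eventually $\lambda_k\in T$.

*The case $\kappa\le\kappa_*$.* By Lemma 2.3, $\sigma(\lambda_k)$ decreases to $\bar\sigma$. The $\lambda_k$ are Rayleigh quotients, hence bounded. Let $\bar\lambda$ be a limit point. Along a suitable subsequence,

$$(\lambda_{k-1},x_k,\lambda_k)\to(\lambda,x,\bar\lambda).$$

By continuity, $x$ minimizes $f(\cdot,\lambda)$, $\rho(x)=\bar\lambda$, and $\sigma(\lambda)=\sigma(\bar\lambda)=\bar\sigma$. Lemma 2.3 gives $\bar\lambda\in T$.

By Lemma 2.1(b), $\sigma<\bar\sigma$ on a punctured neighborhood of $\bar\lambda$, so no $\lambda_k$ lies in that punctured neighborhood. This holds for each of the finitely many limit points. Therefore $\lambda_k\in T$ for all large $k$.

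*The case $n=2$.* Here $\Lambda=\{\ell_1,\ell_2\}$, $T=\{\tau\}$, and all $\lambda_k$ lie in $(\ell_1,\ell_2)$. If $\lambda_k>\tau$, the eigenvalue of least modulus is positive, so $\lambda_{k+1}\ge\lambda_k+\bar\sigma/L$. Repeating this contradicts boundedness. The case $\lambda_k<\tau$ is symmetric. Hence $\lambda_k=\tau$ for all $k$.

*The exceptional set.* For $\tau\notin\Lambda$, let $P(\tau)$ be the set of those $\lambda$ for which some minimizer $x$ of $f(\cdot,\lambda)$ has $\rho(x)=\tau$. This set is disjoint from $\Lambda$. We claim that it is countable.

By Rellich's theorem [6, Chapter II, §6], $M(\lambda)$ has eigenvalues $\nu_i(\lambda)$ and an orthonormal basis of corresponding eigenvectors $u_i(\lambda)$ that are real analytic on $\mathbb R$. Two branches $\nu_i,\nu_j$ are either identical or agree only on a discrete set. Let $D$ be the union of these discrete sets.

Differentiating $Mu_i=\nu_iu_i$ gives $u_i'Bu_i=-\dot\nu_i$, and gives $u_j'Bu_i=0$ if $j\ne i$ and $\nu_j\equiv\nu_i$. Thus, for $\lambda\notin D$, every unit eigenvector $x$ belonging to $\nu_i(\lambda)$ satisfies $x'Bx=-\dot\nu_i(\lambda)$. By Lemma 2.2(b), each point of $P(\tau)\setminus(D\cup T)$ is therefore a zero of one of the analytic functions

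$$\lambda\mapsto(\lambda-\tau)\dot\nu_i(\lambda)-\nu_i(\lambda).$$

None of these functions vanishes at $\lambda=\tau$, because $\tau\notin\Lambda$. Their zeros are thus isolated, which proves the claim.

It follows that $W=T\cup P(T)\cup P(P(T))\cup\cdots$ is countable. An exact sequence can meet $T$ only if $x_0\in Z:=\rho^{-1}(W)$. Each fiber $\rho^{-1}(\tau)$ is the zero set in $S^{n-1}$ of the nonzero quadratic form $x'M(\tau)x$. Hence $Z$ is a null set. $\square$

The next theorem shows that the constant cannot be raised for $n\ge4$, and that $n=2$ cannot be replaced by $n=3$. We say that a start $x_0$ is *trapped* if the shifts of every exact sequence from $x_0$ approach a cycle of period two that is disjoint from $\Lambda$.

**Theorem 4.2**

(a) *For every $\kappa>3+2\sqrt2$ there are $c,C>0$ with the following property. For each $n\ge4$ there is an $n\times n$ pair $(A,B)$, with $B>0$ of condition number $\kappa$, whose trapped starts contain a nonempty open subset of $S^{n-1}$ of normalized measure at least $1-Ce^{-cn}$.*

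(b) *There is a $3\times3$ pair with $B>0$ that has a nonempty open set of trapped starts.*

*In both cases the conclusion about trapped starts holds for all sufficiently close symmetric pairs as well.*

**Proof.** We construct pairs for which $M(0)$ and $M(1)$ each have a simple, nonzero smallest singular value, and

$$N(0)=1,\qquad N(1)=0,\qquad|\dot N(0)\dot N(1)|<1.\tag{6}$$

Given this, choose a small interval $U=[-\eta,\eta]$ such that $U$ and $N(U)$ are disjoint, the smallest singular value is simple and nonzero on both, and the derivative of $N\circ N$ has modulus less than $1$ on $U$. Then $N\circ N$ is a contraction of $U$ into its interior. These properties persist under small perturbations of $(A,B)$. Every $x_0$ with $|\rho(x_0)|<\eta$ is trapped, and these starts form a nonempty open set.

(a) Here $q>1$. For $n=4$ take

$$B_1=\begin{pmatrix}1&q\\q&1+2q^2\end{pmatrix},\qquad A_1=\begin{pmatrix}1&0\\0&(5q^2+1)/2\end{pmatrix},$$

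$$A=A_1\oplus(B_1-A_1),\qquad B=B_1\oplus B_1.\tag{7}$$

The matrix $B_1$ is positive definite and $(\operatorname{tr}B_1)^2/(4\det B_1)=1+q^2$. So $B$ has condition number $\kappa$.

The characteristic polynomial of $A_1-B_1$ is

$$\chi(z)=z^2-\tfrac12(q^2-1)z-q^2.$$

Both $\chi(1)=-\frac32(q^2-1)$ and $\chi(-1)=-\frac12(q^2-1)$ are negative, so its roots lie outside $[-1,1]$. Hence the smallest singular value of $M(0)$ is simple and belongs to the eigenvalue $1$ with eigenvector $e_1$. Thus $N(0)=\rho(e_1)=1$, and (4) with $w=qe_2$ gives

$$\dot N(0)=-\frac{4q^2}{5q^2-1}\in(-1,0).$$

The matrix $M(1-\lambda)$ equals $-M(\lambda)$ with its two blocks exchanged. Therefore $N(1-\lambda)=1-N(\lambda)$ near $\lambda=0$, and (6) follows.

For $n>4$, append the block $\operatorname{diag}(3,-3,3,\dots)$ to $A$ and the block $I_{n-4}$ to $B$. The condition number is unchanged, since $1$ is a diagonal entry of $B_1$. The new eigenvalues $\pm3-\lambda$ have modulus at least $3/2$ on $[-1/2,3/2]$. They do not affect $N$ near $0$ and $1$, so $\eta$ can be chosen independently of $n$.

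The numbers $\|A\|$, $|\operatorname{tr}A|$ and $1/m$ are bounded independently of $n$. On $S^{n-1}$, the function $x'Ax$ is $2\|A\|$-Lipschitz and has mean $\operatorname{tr}A/n$. By concentration on the sphere [7, Section 5.1], a $1$-Lipschitz function deviates from its mean by $t$ or more with probability at most $2e^{-c_0nt^2}$, where $c_0>0$ is absolute. Consequently

$$|\rho(x_0)|\le|x_0'Ax_0|/m<\eta/2$$

outside a set of measure at most $Ce^{-cn}$. These starts still satisfy $|\rho(x_0)|<\eta$ for all sufficiently close pairs.

(b) Take

$$A=\begin{pmatrix}9&0&0\\0&-1&64\\0&64&483\end{pmatrix},\qquad B=\begin{pmatrix}9&6&18\\6&15&58\\18&58&485\end{pmatrix}.$$

The leading principal minors of $B$ are $9$, $99$ and $25407$, so $B>0$.

Let $A_2$ be the lower $2\times2$ block of $A$. Its characteristic polynomial takes the values $-160$ at $-9$ and $-8836$ at $9$, so its eigenvalues lie outside $[-9,9]$. The minimizer at $\lambda=0$ is thus $\pm e_1$, and $N(0)=1$. In (4) we have $w=6\,(0,1,3)'$, and

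$$\begin{pmatrix}1&3\end{pmatrix}\operatorname{adj}(9I-A_2)\begin{pmatrix}1\\3\end{pmatrix}=-474+384+90=0 .$$

Hence $\dot N(0)=0$. Next,

$$M(1)=\begin{pmatrix}0&-6&-18\\-6&-16&6\\-18&6&-2\end{pmatrix}$$

has the eigenvector $y=(1,3,0)'$ with eigenvalue $-18$. From $\operatorname{tr}M(1)=-18$ and $\operatorname{tr}(M(1)^2)=1052$, the other eigenvalues are $\pm\sqrt{364}$, of modulus greater than $18$. Since $y'Ay=0$, we get $N(1)=0$. This proves (6). $\square$

For $q=1$, the pair (7) has the regular exact sequence $e_3,e_1,e_3,\dots$, whose shifts alternate between the ties $0$ and $1$. So the strict inequality in Theorem 4.1(a) is also necessary.

We turn to inexact minimization. For $0\le\phi<\pi/2$, call a sequence *$\phi$-accurate* if, for all $k$,

$$f(x_{k+1},\lambda_k)\le f(x_k,\lambda_k),\qquad|x_{k+1}'M(\lambda_k)x_{k+1}|\ge\cos\phi\,\|M(\lambda_k)x_{k+1}\|.$$

Both conditions can be checked without knowing the minimizer. Regular exact sequences are $0$-accurate.

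**Theorem 4.3** *Let $0\le\phi<\pi/2$.*

(a) *If $\phi+2\theta<\pi/2$, every $\phi$-accurate sequence satisfies*

$$r(x_k)\le\gamma^kr(x_0),\qquad\gamma=\frac{\sin(\phi+\theta)}{\cos\theta}<1,$$

*and $\lambda_k$ converges to a point of $\Lambda$. If the sequence is generated by a fast inner method, it converges quadratically.*

(b) *If $\phi+2\theta\ge\pi/2$, there is a $4\times4$ pair with this value of $\theta$ and a $\phi$-accurate sequence whose shifts alternate between $0$ and $1$.*

**Proof.** (a) Let $w=M(\lambda_k)x_{k+1}$, so that $\|w\|\le r(x_k)$. In Lemma 2.2(b) we have $|\mu|=\|w\|\cos\psi$ and $\|u\|=\|w\|\sin\psi$ for some $\psi\in[0,\phi]$. Therefore

$$r(x_{k+1})\le\|w\|\,\frac{\sin(\psi+\theta)}{\cos\theta}\le\gamma\,r(x_k).$$

Here $\gamma<1$ because $\phi+\theta<\pi/2-\theta$. The increments $|\lambda_{k+1}-\lambda_k|\le r(x_k)/m$ are summable, and the limit lies in $\Lambda$ by Lemma 2.2(c). The last assertion follows from Lemma 3.1.

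(b) Put $\psi=\max\{0,\pi/2-2\theta\}\le\phi$. Use (7) with $q=\tan\theta$, after replacing the off-diagonal entries of $A_1$ by $-\tan\psi$. Then $\rho(e_3)=0$, $\rho(e_1)=1$, $e_1'M(0)e_1=1$, and

$$\|M(0)e_1\|=\frac1{\cos\psi}\le\frac{\sin(\theta+\psi)}{\cos\theta\cos\psi}=\|M(0)e_3\|.$$

So the step from $e_3$ to $e_1$ satisfies both conditions. By the block symmetry, so does the step from $e_1$ to $e_3$. $\square$

Finally we remove the restriction on $B$. Acceptance tests are a standard way to globalize a fast local method. Ours uses the least squares residual

$$g(x)=\min_{\lambda\in\mathbb R}\|M(\lambda)x\|=\|M(\hat\rho(x))x\|,\qquad\hat\rho(x)=\frac{x'BAx}{x'B^2x},$$

whose square is the function $h$ of [1, Section 4]. Given $x_k$, the *safeguarded algorithm* proceeds as follows.

1. Compute $y_k$ by one step of the inner method from $x_k$, with shift $\rho(x_k)$.
2. If $g(y_k)\le g(x_k)/2$, put $x_{k+1}=y_k$.
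3. Otherwise let $x_{k+1}$ be a unit eigenvector of $M(\hat\rho(x_k))$ for an eigenvalue of least modulus.

**Theorem 4.4** *For every symmetric pair with $B>0$, every fast inner method and every $x_0\in S^{n-1}$, the safeguarded algorithm satisfies*

$$g(x_{k+1})\le\max\left\{\frac12,\frac{\kappa-1}{\kappa+1}\right\}g(x_k)\qquad(k\ge0).$$

*Step 3 is executed only finitely often, and the sequence converges quadratically.*

**Proof.** The inequality is clear in step 2. In step 3, write $z=x_{k+1}$ and $M(\hat\rho(x_k))z=\mu z$. Then $|\mu|=\sigma(\hat\rho(x_k))\le g(x_k)$, and Lemma 2.2(a) gives

$$g(z)=\min_{t\in\mathbb R}\|\mu z-tBz\|=|\mu|\sin\angle(z,Bz)\le g(x_k)\sin\theta .$$

This proves the inequality, so $g(x_k)\to0$.

By Lemma 2.2(b), $g\le r\le g/\cos\theta$. Hence $r(x_k)\to0$, and for all large $k$ Lemma 3.1 gives

$$g(y_k)\le Kr(x_k)^2\le\frac{K}{\cos^2\theta}\,g(x_k)^2\le\frac12\,g(x_k).$$

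From then on every $y_k$ is accepted, and Lemma 3.1 applies to the tail of the sequence. $\square$

## 5. DISCUSSION

The threshold has a geometric meaning. In a regular step, updating the shift multiplies the residual by the tangent of the angle between $x$ and $Bx$. The condition $\kappa\le3+2\sqrt2$ says that this angle never exceeds $45^\circ$. Beyond that value, the two blocks in (7) can pass the iterate back and forth indefinitely. The threshold is a worst-case statement, and a particular pair with larger $\kappa$ may still converge.

A congruence $(A,B)\mapsto(R'AR,R'BR)$ preserves $\Lambda$, so a rough preconditioner for $B$ suffices to bring Theorem 4.1 into force. For example, the standard mass matrix of linear finite elements on a simplicial mesh in at most three space dimensions has condition number at most $5$ after diagonal scaling, cf. [8]. For these scaled problems, every regular exact sequence converges on every mesh.

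The supremum of the bounds on $\kappa$ that guarantee convergence of exact sequences from almost every start is infinite for $n=2$ and equals $3+2\sqrt2$ for every $n\ge4$. For $n=3$ we have shown that it is finite and at least $3+2\sqrt2$, but we have not determined its value. All results assume exact arithmetic.

## 6. REFERENCES

[1] K. Hüper and U. Helmke. A new algorithm for the generalized eigenvalue problem. In *Proc. IEEE International Conference on Acoustics, Speech, and Signal Processing*, Munich, 1997.

[2] D. P. O'Leary and G. W. Stewart. On the convergence of a new Rayleigh quotient method with applications to large eigenproblems. *Electron. Trans. Numer. Anal.*, 7:182–189, 1998.

[3] H. Eisenmann. A Newton method for solving locally definite multiparameter eigenvalue problems by multiindex. arXiv:2404.04194, 2024.

[4] H. Eisenmann and Y. Nakatsukasa. Solving two-parameter eigenvalue problems using an alternating method. arXiv:2008.03385, 2020.

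[5] B. N. Parlett. *The Symmetric Eigenvalue Problem*. Prentice Hall, Englewood Cliffs, 1980.

[6] T. Kato. *Perturbation Theory for Linear Operators*. Springer, Berlin, 2nd edition, 1976.

[7] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, Cambridge, 2018.

[8] A. J. Wathen. Realistic eigenvalue bounds for the Galerkin mass matrix. *IMA J. Numer. Anal.*, 7:449–457, 1987.
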